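# A Logarithmic Threshold for Linear Convexity-Preserving Reconstruction on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex Lipschitz functional on a compact convex subset $C$ of a Hilbert space $H$ can be recovered from finitely many samples, to any uniform accuracy, by a convex max–min formula. We ask whether the reconstruction can instead be linear in the samples and still be convex.

The answer involves the effective dimension $d_C(\alpha)$, the least dimension of a subspace approximating $C$ to accuracy $\alpha$. If $d_C(\alpha)=o(\log(1/\alpha))$, then arbitrarily accurate linear convexity-preserving formulas exist. This order is sharp. We construct a set with $d_C(\alpha)=O(\log(1/\alpha))$ on which every such formula has error at least a fixed constant, however many samples it uses. We also show that accurate linear formulas can preserve both convexity and the Lipschitz constant on $H$ only when $C$ is a segment.

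## 1 Introduction

Convex functionals are routinely added: risks of separate positions, losses on separate data sets, and costs in separate scenarios are all aggregated by sums and averages. When they are known only through samples, one would like reconstruction to commute with aggregation. On an interval it does, because piecewise-linear interpolation is linear in the data and keeps both convexity and the Lipschitz constant.

On any compact convex subset $C$ of a separable Hilbert space $H$, Kratsios [10] showed that suitable formulas
$$x\mapsto\max_m\Big\{\langle p_m,x\rangle+\min_n\big(\rho(\xi_n)-\langle p_m,\xi_n\rangle\big)\Big\}\tag{1.1}$$
approximate a convex $L$-Lipschitz $\rho$ uniformly, and are convex and $L$-Lipschitz on $H$. These formulas are nonlinear in the data.

Work on linear methods has addressed other questions. Multivariate Bernstein-type operators preserve convexity only under additional hypotheses [1, 3, 4]. Linear shape-preserving widths have been estimated in one variable [11]. Additive maps between convex functions on $\mathbb R^d$ have been classified under equivariance assumptions [9]. Bonito et al. [2] compare linear and nonlinear recovery of convex functions on a cube, without requiring a convex output, and find that linear methods attain the optimal uniform rate. We therefore ask: *for which $C$ are there finite-sample formulas with the following properties?*

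1. **Linearity:** the output is a linear function of the samples.
2. **Convexity:** convex inputs have convex outputs.
3. **Accuracy:** the uniform error over convex $1$-Lipschitz inputs is as small as we wish.
4. **Regularity:** $L$-Lipschitz convex inputs have outputs that are convex and $L$-Lipschitz on all of $H$.

### Contributions.

Theorem 3.1 gives a set of logarithmic effective dimension on which properties 1–3 are **incompatible**. Theorem 3.2 shows that they are **compatible** on every set of sub-logarithmic effective dimension. Theorem 3.3 shows that properties 1–4 hold together only on segments.

The closest antecedent of Theorem 3.1 is due to Godefroy and Ozawa [8]. They found compact convex sets whose Lipschitz-free spaces fail the approximation property, inside Banach spaces that already fail it. They also note that the free space of a closed convex subset of $\ell_2$ always has the metric approximation property. Their obstruction is therefore absent in our setting, and ours comes from preserving convexity.

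Our proof borrows the telescoping traces of Enflo [6], the random construction of Davie [5], the averaging of derivatives of Godefroy and Kalton [7], and convex control functions [14]. The new ingredients are a trace built from nonlinear test functions, and an averaging lemma (Lemma 5.2) that replaces an exponentially large a priori bound by a constant.

### Organization of Paper.

Section 2 fixes definitions, Section 3 states the results, and Section 4 records what remains open. Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 Notation

- $\mathcal K(C)$ is the cone of convex Lipschitz functions on $C$. Lipschitz constants refer to $\|\cdot\|_H$ unless stated otherwise.
- As in [10], $d_C(\alpha)$ is the least dimension of a linear subspace $V\subseteq H$ with $\sup_{x\in C}\operatorname{dist}(x,V)\le\alpha$.
- $x\cdot y$ and $|x|$ are the Euclidean inner product and norm, and $a_+=\max\{a,0\}$.
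- $\Delta_m$ is the probability simplex in $\mathbb R^m$.
- $\partial_v$ is the right derivative in direction $v$, and $\square_vf(p)=f(p+v)+f(p-v)-2f(p)$.
- $\|F\|_{C^2}$ is the largest of the suprema of $|F|$, $|\nabla F|$ and $\|D^2F\|_{2\to2}$.

### 2.2 Linear Reconstruction Formulas

**Definition 2.1 (Linear Formulas).** Let $\Omega$ be $C$ or $H$. A *linear formula* is an operator
$$T\rho=\sum_{n=1}^N\Big(\int_C\rho\,d\mu_n\Big)\phi_n,$$
where the $\mu_n$ are finite signed Borel measures on $C$ and the $\phi_n:\Omega\to\mathbb R$ are continuous. It is a *sampling formula* if the $\mu_n$ are Dirac masses. It *preserves convexity on $\Omega$* if $T\rho$ is convex on $\Omega$ for every $\rho\in\mathcal K(C)$. Its error is
$$\operatorname{err}(T)=\sup\big\{|T\rho(x)-\rho(x)|:\ x\in C,\ \rho\in\mathcal K(C),\ \operatorname{Lip}(\rho)\le1\big\}.$$

We assume no monotonicity or interpolation, and no bound on $N$ or on the norm of $T$.

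## 3 Main Results

**Setting 1.** $H$ is a real separable Hilbert space, and $C\subseteq H$ is a compact convex set of diameter $D>0$.

Our first result shows that the nonlinearity in (1.1) cannot be removed in general, even if convexity is required only on $C$ and no Lipschitz bound is imposed.

**Theorem 3.1 (Failure at Logarithmic Effective Dimension).** *There are $H$ and a centrally symmetric $C$ as in Setting 1, and constants $\kappa_0,\varepsilon_0>0$, such that*
$$d_C(\alpha)\le\kappa_0\log(2/\alpha)\qquad(0<\alpha\le1),$$
*and every linear formula $T$ preserving convexity on $C$ has $\operatorname{err}(T)\ge\varepsilon_0$.*

Below logarithmic growth there is no such example.

**Theorem 3.2 (Linear Reconstruction Below the Threshold).** *There is an absolute constant $\kappa$ with the following property. In Setting 1, let $\alpha>0$, $0<\delta\le1/8$ and $d=d_C(\alpha)$. Then some sampling formula $T$ preserves convexity on $H$ and satisfies*
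$$\operatorname{err}(T)\le6\delta D+\delta^{-\kappa(d+1)}\alpha .$$
*Its outputs are $C^2$ functions of at most $d$ fixed linear measurements. In particular, the error can be made arbitrarily small whenever*
$$\liminf_{\alpha\to0}\frac{d_C(\alpha)}{\log(1/\alpha)}=0.\tag{3.1}$$

Thus super-exponential decay of the Kolmogorov widths of $C$ guarantees linear reconstruction, and exponential decay does not.

Condition (3.1) is not necessary for an individual set. Suppose that continuous finite-rank affine maps $Q:H\to H$ with $Q(C)\subseteq C$ approximate the identity uniformly on $C$, as they do for ellipsoids and Hilbert cubes. Then one can apply Theorem 3.2 to $Q(C)$ and compose the output with $Q$.

Global regularity fails already in the plane.

**Theorem 3.3 (Regularity Holds Only on Segments).** *In Setting 1, if $C$ is a segment, then properties 1–4 can be met together. Otherwise there is $c_C>0$ with the following property. If a linear formula $T$ preserves convexity on $H$ and $\operatorname{err}(T)\le\varepsilon$, where $0<\varepsilon\le c_C$, then some $1$-Lipschitz $\rho\in\mathcal K(C)$ has*
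$$\operatorname{Lip}(T\rho)\ge c_C\,\varepsilon^{-1/3}\quad\text{on }H.$$

The proof does not use finite rank. It therefore also rules out linear extension operators from $C$ to $H$ that preserve convexity and increase Lipschitz constants by a bounded factor, unless $C$ is a segment.

## 4 Conclusion

The effective dimension, which in [10] bounds the size of the formula (1.1), also governs when a linear replacement is guaranteed to exist. Sub-logarithmic growth always suffices, while logarithmic growth may not. Outside dimension one, accurate linear formulas cannot keep both the global convexity and the Lipschitz constant of (1.1).

### 4.1 Future Work

We determine the order of the threshold but not its constant. It remains open whether $d_C(\alpha)\le c\log(1/\alpha)$ for small $\alpha$ suffices when $c$ is a small absolute constant. We do not estimate the number of samples in Theorem 3.2. Finally, Theorem 3.1 does not cover *affine* formulas that know $L$ in advance and add a data-independent convex term calibrated to it. Their threshold may be different.

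## 5 Proofs

### 5.1 Proof of the Impossibility Result (Theorem 3.1)

The construction depends on integers $R\ge2$ and $n_0$. We fix $R$ at the end, and always take $n_0$ sufficiently large in terms of $R$. The letters $c$ and $A$ denote positive absolute constants that may change between occurrences. They never depend on $R$ or $n_0$.

#### 5.1.1 Step 1 – The Set

For $k\ge0$ put
$$n_k=n_0R^k,\qquad E_k=\mathbb R^{n_k},\qquad\beta_k=n_k^{-1/4},\qquad a_k=\exp\Big(-\frac{n_k}{1024R^2}\Big).$$
We work with block sequences $x=(x_k)\in\prod_kE_k$, and write $x\cdot y=\sum_kx_k\cdot y_k$ when one factor is finitely supported. Let $D_k$ act on $E_k\oplus E_{k+2}$ as $-I$ on $E_k$ and as $R^{-2}I$ on $E_{k+2}$. It has norm $1$ and trace $0$.

**Lemma 5.1 (Incoherent Bases).** *There are orthonormal bases $\mathcal U_k$ of $E_k\oplus E_{k+2}$ such that $|u\cdot D_lu'|\le\beta_k$ for all $k,l\ge0$, $u\in\mathcal U_k$ and $u'\in\mathcal U_l$.*

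*Proof.* Choose the bases independently according to Haar measure. We use Lévy's inequality [13, Theorem 5.1.4]: a mean-zero $2$-Lipschitz function on the unit sphere of $\mathbb R^m$ exceeds $t$ in absolute value with probability at most $2e^{-cmt^2}$.

If $u'=u$, apply it to $u\mapsto u\cdot D_ku$, whose mean is zero because $D_k$ has trace zero. Otherwise condition on $u'$. Then $u$ is uniform on the sphere of a subspace of dimension at least $n_k$, and we apply the inequality to $u\mapsto u\cdot D_lu'$.

Only $l\in\{k-2,k,k+2\}$ gives nonzero products. The total probability of failure is therefore at most $\sum_kO_R(n_k^2)e^{-c\sqrt{n_k}}<1$. ∎

Fix such bases, and define
$$\|x\|_*=\sup_k\max\Big\{|x_k|,\ \max_{u\in\mathcal U_k}\frac{|u\cdot x|}{\beta_k}\Big\},\qquad C=\{\|x\|_*\le8\},\qquad B=\{\|x\|_*\le3\}.$$
Let $x^{\rm ev}$ and $x^{\rm od}$ be the parts of $x$ in the even and odd blocks. Each constraint involves blocks of one parity only. This and Lemma 5.1 give
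$$\|x\|_*=\max\{\|x^{\rm ev}\|_*,\|x^{\rm od}\|_*\},\qquad\|D_ku\|_*\le1\quad(u\in\mathcal U_k).\tag{5.1}$$

Let $H$ be the Hilbert space with norm $\|x\|_H^2=\sum_ka_k^2|x_k|^2$. The set $C$ is closed, bounded, convex and symmetric in $H$. It lies within $8\sum_{j\ge k}a_j\le16a_k$ of the subspace $\bigoplus_{j<k}E_j$, which has dimension at most $n_k$. Hence $C$ is compact. Taking the least $k$ with $16a_k\le\alpha$ gives
$$d_C(\alpha)\le1024R^3\log(16/\alpha)\qquad(0<\alpha\le1).$$

Let $X$ have independent Gaussian blocks $X_k\sim\mathcal N(0,I/n_k)$. For $u\in\mathcal U_k$ we have $\mathbb P(|u\cdot X|>\beta_k)\le2e^{-\sqrt{n_k}/2}$. Chebyshev's inequality gives $\mathbb P\big(\big||X_k|^2-1\big|>\tfrac18\big)\le128/n_k$. By a union bound,
$$\mathbb P\Big(\|X\|_*\le2\ \text{ and }\ \big||X_j|^2-1\big|\le\tfrac18\text{ for }j=0,1\Big)\ge\tfrac12.\tag{5.2}$$
Since $|y_k|\le8$ on $C$, we also have
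$$\mathbb P\big(X_k\cdot y_k\ge\tfrac12\big)\le e^{-n_k/512}\qquad\text{for each fixed }y\in C.\tag{5.3}$$

#### 5.1.2 Step 2 – An Average Bound at Every Depth

Let $T$ be a linear formula preserving convexity on $C$. Accuracy alone bounds $T$ on convex functions of the $k$-th block only by a quantity of order $1/a_k$. We now obtain a far better bound, on average, for suitable random functions.

Put $t_j(x,y)=x_j\cdot y_j-1$, so that $|t_j|\le25$ on $B\times C$. Fix $k\ge0$. Call a continuous function $h:B\times C\to[0,1]$ *admissible* if each $h(x,\cdot)$ is convex and $(n_{k+2}/a_{k+2})$-Lipschitz. With $\lambda=1/100$, define
$$b_j=\lambda^j\big(|t_j|-\tfrac14\big)\quad(0\le j\le k+1),\qquad b_{k+2}=\lambda^{k+2}h,\qquad\Phi_x(y)=\max_{0\le j\le k+2}b_j(x,y).\tag{5.4}$$
Then $\Phi_x\in\mathcal K(C)$ and $0\le\Phi_x\le25$.

**Lemma 5.2 (Averaging Lemma).** *There is $\varepsilon_1>0$, depending only on $R$ and $n_0$, such that if $\operatorname{err}(T)\le\varepsilon_1$, then for every $k$, every admissible $h$ and every $v$ with $\|v\|_*\le1$,*
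$$\mathbb E\big[\mathbf 1_B(X)\,|(T\Phi_X)(X+v)|\big]\le104.$$

*Proof.* Suppose that $b_m$ attains the maximum in (5.4) at $(x,y)$. For every $j<m$ we then have
$$\lambda^j\big(|t_j|-\tfrac14\big)\le b_m\le25\lambda^m\le\tfrac14\lambda^j,$$
and hence $x_j\cdot y_j\ge\frac12$.

Let $\mathcal G$ be the $\sigma$-field generated by $X^{\rm ev}$, or the one generated by $X^{\rm od}$. For a Borel set $S\subseteq B$, integrate out the blocks of the other parity to obtain the convex function
$$\rho(y)=\mathbb E\big[\mathbf 1_S(X)\Phi_X(y)\mid\mathcal G\big].$$
If $m\ge2$, one of the blocks $m-1$ and $m-2$ is integrated out. By (5.3), the conditional probability that $X\in B$ and that $b_m$ attains the maximum at a given $y$ is at most $e^{-n_{m-2}/512}=a_m^2$.

Each $b_m(x,\cdot)$ is $(n_m/a_m)$-Lipschitz. Along a segment in $C$, the derivative of $\Phi_x$ agrees almost everywhere with that of a maximizing $b_m$. Integrating along the segment and using Fubini's theorem gives
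$$\operatorname{Lip}(\rho)\le L_0:=\frac{n_0}{a_0}+\frac{n_1}{a_1}+\sum_{m\ge2}n_ma_m<\infty .$$
Set $\varepsilon_1=1/(2L_0)$.

Let $V$ be a $\mathcal G$-measurable random point of $C$. By linearity and Fubini's theorem,
$$\big|\mathbb E[\mathbf 1_S(X)(T\Phi_X-\Phi_X)(V)]\big|=\big|\mathbb E[(T\rho-\rho)(V)]\big|\le\tfrac12 .$$
Take for $S$ the subset of $B$ on which $(T\Phi_X-\Phi_X)(V)$ is positive, and then the subset on which it is negative. Adding the two estimates yields
$$\mathbb E\big[\mathbf 1_B(X)|(T\Phi_X)(V)|\big]\le26.\tag{5.5}$$

Let $p=X+v$. When $X\in B$, the points $\pm2p^{\rm ev}$ and $\pm2p^{\rm od}$ lie in $C$ by (5.1). Each depends on blocks of one parity only. So (5.5) applies to each of them, once we replace it by $0$ whenever it falls outside $C$. It also applies to $V=0$.

The function $F=T\Phi_X$ is convex, so
$$F(\pm p)\le\tfrac12\big(F(\pm2p^{\rm ev})+F(\pm2p^{\rm od})\big),\qquad F(p)\ge2F(0)-F(-p).$$
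Consequently
$$|F(p)|\le2|F(0)|+\tfrac12\sum_\pm\big(|F(\pm2p^{\rm ev})|+|F(\pm2p^{\rm od})|\big),$$
and (5.5) gives the bound $4\cdot26=104$. ∎

Assume from now on that $\operatorname{err}(T)\le\varepsilon_1$. For $u\in\mathcal U_k$ and $v=D_ku$, define on $B\times C$
$$z(x,y)=\Big(t_0,\dots,t_{k+2},\ \frac{u\cdot y}{\beta_k},\ v_k\cdot y_k,\ v_{k+2}\cdot y_{k+2}\Big)\in Q_k:=[-25,25]^{k+6}.$$

**Lemma 5.3 (Smooth Test Functions).** *Let $g$ be a smooth function whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $M$ on $Q_k$. Suppose that $g$ vanishes whenever $|t_j|>\frac14$ for some $j\le k+1$. Then $g_x=g(z(x,\cdot))$ belongs to $\mathcal K(C)-\mathcal K(C)$ for $x\in B$, and*
$$\mathbb E\Big[\mathbf 1_B(X)\big(|(Tg_X)(X)|+|(\partial_vTg_X)(X)|\big)\Big]\le A^{k+1}M .$$

*Proof.* Put $q=k+6$ and
$$h^\pm=\frac{q|z|^2+1\pm g(z)/M}{627q^2}.$$
The Hessian of $g/M$ has norm at most $q$, so $h^\pm$ is convex in $z\in Q_k$. It takes values in $[0,1]$, and its gradient in $z$ has $\ell_1$-norm at most $1$. Each coordinate of $z(x,\cdot)$ is affine, with Lipschitz constant at most $\max\{3,\beta_k^{-1}\}/a_{k+2}$. Hence $h^+$ and $h^-$ are admissible.

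Let $\Phi^\pm$ be the corresponding functions (5.4). Where $g=0$, they coincide. Where $g\ne0$, we have $b_j\le0$ for all $j\le k+1$, so $\Phi^\pm=\lambda^{k+2}h^\pm$. Thus, everywhere on $C$,
$$g_x=\frac{627q^2M}{2\lambda^{k+2}}\,(\Phi^+_x-\Phi^-_x).$$
For convex $F$ we have $|\partial_vF(X)|\le|F(X-v)|+|F(X)|+|F(X+v)|$. Apply this to $F=T\Phi_X^\pm$, and use Lemma 5.2 with the shifts $-v$, $0$ and $v$. ∎

#### 5.1.3 Step 3 – A Nonlinear Trace

Let $\sigma_j=\frac14-2^{-j-3}$. Choose smooth functions $\theta_j:\mathbb R\to[0,1]$ that equal $1$ on $[-\sigma_j,\sigma_j]$, vanish outside $[-\sigma_{j+1},\sigma_{j+1}]$, and satisfy $|\theta_j^{(r)}|\le c\,2^{jr}$ for $r\le3$. Put
$$\psi_k(t)=\prod_{j=0}^k\theta_j(t_j),\qquad\psi_{k,x}=\psi_k(t(x,\cdot)),\qquad\chi(x)=\min\{1,(3-\|x\|_*)_+\},$$
and define
$$\tau_k=\mathbb E\big[\chi(X)\,(T\psi_{k,X})(X)\big].$$
Here and below, an expression containing the factor $\chi$ is taken to be zero outside $B$.

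**Lemma 5.4 (Consecutive Traces Are Close).** *For every $k\ge0$,*
$$|\tau_{k+1}-\tau_{k+2}|\le(1+R^2)\,\beta_kA^{k+1}.$$

*Proof.* On the support of $\psi_{k+1}-\psi_{k+2}$ we have $|t_k|\le\sigma_{k+1}$ and $|t_{k+2}|\ge\sigma_{k+2}$, so $|t_{k+2}-t_k|\ge2^{-k-5}$. Therefore
$$\psi_{k+1}-\psi_{k+2}=(t_{k+2}-t_k)\,w(t),$$
where $w$ is smooth and its partial derivatives of order at most $3$ are bounded by $c\,16^k$. Moreover, $w$ vanishes if $|t_j|>\frac14$ for some $j\le k+1$.

For finitely supported $v$, let $\zeta_v(x)=\sum_jn_j\,v_j\cdot x_j$. Since $\mathcal U_k$ is an orthonormal basis,
$$\sum_{u\in\mathcal U_k}\zeta_{D_ku}(x)\,(u\cdot y)=-n_k\,x_k\cdot y_k+R^{-2}n_{k+2}\,x_{k+2}\cdot y_{k+2}=n_k(t_{k+2}-t_k).$$
By linearity of $T$,
$$\tau_{k+1}-\tau_{k+2}=\frac{\beta_k}{n_k}\sum_{u\in\mathcal U_k}\mathbb E\big[\zeta_{D_ku}(X)\,G_u(X)\big],\tag{5.6}$$
where
$$G_u(x)=\chi(x)(Tg_x)(x),\qquad g_x(y)=\frac{u\cdot y}{\beta_k}\,w(t(x,y)).$$

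Fix $u$ and put $v=D_ku$. We check that $G_u$ can be integrated by parts. We apply $T$ only to members of $\mathcal K(C)-\mathcal K(C)$, so we may assume that the $\mu_n$ are linearly independent on this space. Each $\phi_n$ then lies in its image under $T$, and so is a difference of bounded convex functions on $C$. Hence $\phi_n$ is $\|\cdot\|_*$-Lipschitz on $B$ and has one-sided derivatives along $v$ there. It follows that $G_u$ is bounded and uniformly Lipschitz on lines parallel to $v$.

Gaussian integration by parts now gives $\mathbb E[\zeta_v(X)G_u(X)]=\mathbb E[\partial_vG_u(X)]$. The derivative vanishes outside $B$. On $B$ it equals
$$\partial_v\chi(x)\,(Tg_x)(x)+\chi(x)\,(T\tilde g_x)(x)+\chi(x)\,(\partial_vTg_x)(x),$$
where
$$\tilde g_x(y)=\frac{u\cdot y}{\beta_k}\Big((v_k\cdot y_k)\frac{\partial w}{\partial t_k}+(v_{k+2}\cdot y_{k+2})\frac{\partial w}{\partial t_{k+2}}\Big).$$
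By (5.1), $|\partial_v\chi|\le1$. Both $g$ and $\tilde g$ satisfy the hypotheses of Lemma 5.3 with $M=c\,16^k$. Hence $\mathbb E|\partial_vG_u(X)|\le A^{k+1}$. The sum in (5.6) has $(1+R^2)n_k$ terms, which proves the lemma. ∎

#### 5.1.4 Completing the Proof

With $A$ as in Lemma 5.4, fix $R\ge(2A)^4$. For large $n_0$,
$$\sum_{k\ge0}|\tau_{k+1}-\tau_{k+2}|\le2A(1+R^2)\,n_0^{-1/4}\le\tfrac14 .$$
None of these choices depends on $T$.

Since $\psi_{k,x}(y)\ne0$ forces $x_k\cdot y_k\ge\frac12$, estimate (5.3) gives
$$|\tau_k|\le e^{-n_k/512}\sum_{n=1}^N|\mu_n|(C)\,\sup_C|\phi_n|\longrightarrow0 .$$
Consequently $\tau_1\le\frac14$.

On the other hand, $\psi_1+c(t_0^2+t_1^2)$ is convex for a large absolute $c$. So $\psi_{1,x}$ is a difference of two members of $\mathcal K(C)$ whose Lipschitz constants have sum at most some $L_1$, independent of $x\in B$ and of $T$. On the event in (5.2), $\chi(X)=\psi_{1,X}(X)=1$. Therefore
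$$\tau_1\ge\mathbb E[\chi(X)\psi_{1,X}(X)]-L_1\operatorname{err}(T)\ge\tfrac12-L_1\operatorname{err}(T).$$
Thus $\operatorname{err}(T)\le\varepsilon_1$ implies $\operatorname{err}(T)\ge1/(4L_1)$. Theorem 3.1 follows with $\varepsilon_0=\min\{\varepsilon_1,1/(4L_1)\}$. ∎

### 5.2 Proof of the Reconstruction Result (Theorem 3.2)

Let $K$ be the orthogonal projection of $C$ onto a subspace realizing $d_C(\alpha)$. If $K$ is a point, then $D\le2\alpha$, and the constant output $T\rho=\rho(\xi)$ with any $\xi\in C$ suffices.

Otherwise, decreasing $d$ if necessary, identify the affine hull of $K$ with $\mathbb R^d$, where $d\ge1$. Orthogonal projection onto this hull gives a continuous affine map $\pi:H\to\mathbb R^d$ with $\pi(C)=K$ and
$$x,x'\in C,\quad\pi x=\pi x'\quad\Longrightarrow\quad\|x-x'\|_H\le2\alpha.\tag{5.7}$$

In this subsection, $a\lesssim b$ means $a\le\delta^{-cd}\,b$ for an absolute constant $c$. We will smooth the data on $K$, bound the loss of convexity by a *linear* functional of $\rho$, and add a corresponding multiple of a quadratic.

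#### 5.2.1 Step 1 – Geometry and Smoothing

**Lemma 5.5 (Coordinates).** *The affine coordinates on $\mathbb R^d$ can be chosen so that:*

- *(a) $0\in\operatorname{int}K$ and $\max_{z\in K}|z|\lesssim1$;*
- *(b) there are $z_1,\dots,z_m\in K$, with $m\lesssim1$, whose convex hull contains $(1-\delta)K$;*
- *(c) there is a $C^2$ probability density $\varphi$ supported in $K$ with $\|\varphi\|_{C^2}\lesssim1/\operatorname{vol}(K)$.*

*Proof.* The function $\mathbf 1_K*\mathbf 1_K$ has integral $\operatorname{vol}(K)^2$ and is supported in $2K$. As in [12], we may therefore choose the origin so that $K_0=K\cap(-K)$ has volume at least $2^{-d}\operatorname{vol}(K)$. By John's theorem, we may assume that $K_0$ lies between the Euclidean balls of radii $1$ and $\sqrt d$.

Let $z_1,\dots,z_m$ be a maximal $\delta$-separated subset of $K$ in the norm $\|\cdot\|_{K_0}$. The sets $z_i+\frac\delta2K_0$ have disjoint interiors and lie in $(1+\frac\delta2)K$, so $m\le(6/\delta)^d$. By maximality, $K\subseteq\operatorname{conv}\{z_i\}+\delta K$. Comparing support functions gives (b).

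Every segment $[0,z]\subseteq K$ is covered by the $m$ sets $z_i+\delta K_0$. Hence $\|z\|_{K_0}\le2\delta m$, which gives (a).

For (c), consider the probability density
$$\varphi_0(u)=\frac{2^d(d+1)}{\operatorname{vol}(K_0)}\,\big(1-2\|u\|_{K_0}\big)_+ .$$
It is supported in $\frac12K_0$, and its supremum and Lipschitz constant are $\lesssim1/\operatorname{vol}(K)$. Take $\varphi=\varphi_0*\varphi_0$. ∎

For $F\in L^1(K)$, extended by zero, define
$$SF(z)=\int F\big((1-2\delta)z+\delta u\big)\varphi(u)\,du .$$
Changing variables and differentiating $\varphi$ gives
$$\|SF\|_{C^2}\le\frac{M_1}{\operatorname{vol}(K)}\int_K|F|,\qquad M_1\lesssim1.\tag{5.8}$$
Let $U=(1+\delta)K$. For $z\in U$ and $u\in K$, the point $(1-2\delta)z+\delta u$ lies in $K$. Hence $SF$ is convex on $U$ whenever $F$ is convex on $K$.

#### 5.2.2 Step 2 – A Linear Bound for the Loss of Convexity

Choose $\xi_i\in C$ with $\pi\xi_i=z_i$. Put $\xi(\lambda)=\sum_i\lambda_i\xi_i$ and $\Pi\lambda=\sum_i\lambda_iz_i$. We will work with the convex function $f=\rho\circ\xi$ on $\Delta_m$.

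Let $b$ be the barycenter of $\Delta_m$, and let $\Delta'=(1-\delta)\Delta_m+\delta b$. Let $\mathcal Y$ be an orthonormal basis of $\{y\in\mathbb R^m:\sum_iy_i=0,\ \Pi y=0\}$. Set $h=\delta/(2m)$, and let $M\ge2m$ be an integer to be chosen. For $p\in\Delta'$ write $e=(p-b)/M$ and $p_j=b+je$, and define
$$c_y(f)=\frac{f(b+hy)-f(b)}h,\qquad\tilde f(\lambda)=f(\lambda)-\sum_{y\in\mathcal Y}c_y(f)\,y\cdot\lambda,$$
$$\Lambda_p(f)=\frac2h\sum_{y\in\mathcal Y}\Big[\sum_{j=0}^M\square_{hy}f(p_j)+\sum_{j=0}^{M-1}\square_ef(p_j)\Big].$$
These expressions are linear in $f$. The quantities $\tilde f(p)$ and $\Lambda_p(f)$ use only values of $f$ on $\Gamma=\{\lambda\in\Delta_m:\min_i\lambda_i\ge h\}$.

**Lemma 5.6 (Near-Minimality on Fibers).** *If $f$ is convex on $\Delta_m$, $p\in\Delta'$, $\lambda\in\Delta_m$ and $\Pi\lambda=\Pi p$, then*
$$\tilde f(\lambda)\ge\tilde f(p)-\Lambda_p(f).$$
*If $f=\rho\circ\xi$ with $\rho$ convex and $1$-Lipschitz, then $|\tilde f-f|\lesssim\alpha$ on $\Delta_m$ and $0\le\Lambda_p(f)\lesssim M\alpha+D/M$.*

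*Proof.* For $0\le j\le M$, let $q_j$ be a subgradient of $f$ at $p_j$. Whenever $p_j\pm v\in\Delta_m$,
$$0\le f(p_j+v)-f(p_j)-q_j\cdot v\le\square_vf(p_j).\tag{5.9}$$
In particular, $h|c_y(f)-q_0\cdot y|\le\square_{hy}f(p_0)$. For $j<M$ we also have
$$f(p_j)+q_j\cdot(e\pm hy)\le f(p_{j+1}\pm hy)\le f(p_{j+1})\pm h\,q_{j+1}\cdot y+\square_{hy}f(p_{j+1}).$$
Together with (5.9) for $v=e$, this gives
$$h\,|(q_{j+1}-q_j)\cdot y|\le\square_ef(p_j)+\square_{hy}f(p_{j+1}).$$
Summing over $j$ and $y$ yields $2\sum_y|q_M\cdot y-c_y(f)|\le\Lambda_p(f)$.

The vector $\lambda-p$ lies in the span of $\mathcal Y$ and has norm at most $2$. Since $p_M=p$,
$$\tilde f(\lambda)-\tilde f(p)\ge\sum_{y\in\mathcal Y}\big(q_M\cdot y-c_y(f)\big)\,y\cdot(\lambda-p)\ge-\Lambda_p(f).$$

For the last assertion, (5.7) gives $|f(p_j\pm hy)-f(p_j)|\le2\alpha$. Hence $|c_y(f)|\le2\alpha/h$ and $\square_{hy}f(p_j)\le4\alpha$. The remaining sum telescopes:
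$$\sum_{j=0}^{M-1}\square_ef(p_j)=\big(f(p_M)-f(p_{M-1})\big)-\big(f(p_0)-f(p_{-1})\big)\le\frac{2D}M .$$
Since $|\mathcal Y|\le m\lesssim1$ and $1/h\lesssim1$, the bounds follow. ∎

Let $\omega(z)=(1-\delta)^2z+\delta\Pi b$. By Lemma 5.5(b), $\omega(K)\subseteq\Pi\Delta'$. For $z\in K$, let $p(z)$ be the point of least norm in $\Delta'$ with $\Pi p(z)=\omega(z)$. This is a Borel map. For continuous $f$ on $\Delta_m$, define
$$T_0f(z)=S(\tilde f\circ p)(z)+\frac{M_1}2\Lambda(f)\,|z|^2,\qquad\Lambda(f)=\frac1{\operatorname{vol}(K)}\int_K\Lambda_{p(w)}(f)\,dw .$$

*Convexity.* If $f$ is convex, then $G(z)=\min\{\tilde f(\lambda):\lambda\in\Delta_m,\ \Pi\lambda=\omega(z)\}$ is convex on $K$. Lemma 5.6 gives
$$0\le\tilde f(p(z))-G(z)\le\Lambda_{p(z)}(f).$$
By (5.8), the Hessian of $S(\tilde f\circ p-G)$ has norm at most $M_1\Lambda(f)$. Since $SG$ is convex on $U$, so is $T_0f$.

*Accuracy.* Let $f=\rho\circ\xi$ with $\rho$ convex and $1$-Lipschitz. Take $x\in C$ and $u\in K$, and put $z'=(1-2\delta)\pi x+\delta u$. The point $\omega(z')$ is a convex combination of $\pi x$, $u$, $\Pi b$ and $0$, in which $\pi x$ has weight at least $1-4\delta$. Hence $\omega(z')=\pi x'$ for some $x'\in C$ with $\|x-x'\|_H\le4\delta D$. By (5.7),
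$$|f(p(z'))-\rho(x)|\le4\delta D+2\alpha.$$
On $K$, the quadratic term of $T_0f$ lies between $0$ and $Z(M\alpha+D/M)$, for some $Z\lesssim1$ independent of $M$. Choose $M=\lceil\max\{2m,Z/\delta\}\rceil\lesssim1$. Using $|\tilde f-f|\lesssim\alpha$, we obtain, for an absolute constant $\kappa$,
$$|T_0f(\pi x)-\rho(x)|\le5\delta D+\delta^{-\kappa d}\alpha\qquad(x\in C).\tag{5.10}$$

#### 5.2.3 Step 3 – Finitely Many Samples and Global Convexity

Let $If$ be the affine interpolant of $f$ at the vertices of $\Delta_m$. Put $g=f-If$ and $J(f)=-g(b)$. If $f$ is convex, then $-g$ is concave and nonnegative. For every $\lambda\in\Delta_m$ we can write $b=\frac1m\lambda+(1-\frac1m)\lambda'$ with $\lambda'\in\Delta_m$. Therefore
$$|g|\le mJ(f)\quad\text{on }\Delta_m.\tag{5.11}$$

Let $B_r$ be the Bernstein operator on $\Delta_m$. Thus $B_rg(\lambda)$ is the expected value of $g$ at the empirical distribution of $r$ independent draws from $\lambda$, and it uses finitely many values of $g$.

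Uniformly bounded convex functions are equi-Lipschitz on a relative neighborhood of $\Gamma$. By (5.11) and Chebyshev's inequality, $\sup_\Gamma|B_rg-g|\le\eta_rJ(f)$ for all convex $f$, where $\eta_r\to0$ is independent of $f$. Also, $T_0$ is bounded from the supremum norm on $\Gamma$ to $C^2(U)$. Given $\eta>0$, we can therefore fix $r$ such that
$$\|T_0(B_rg-g)\|_{C^2(U)}\le\eta J(f)\qquad\text{for all continuous convex }f.\tag{5.12}$$

Both $If$ and $-If$ are convex, so $T_0If$ is affine on $U$. Let $A_f$ be its affine extension to $\mathbb R^d$.

Choose $\zeta\in C_c^\infty(\operatorname{int}U)$ equal to $1$ on an open neighborhood $U'$ of $K$. There is a convex $C^2$ function $\Theta$ on $\mathbb R^d$ that vanishes on $K$ and whose Hessian is at least the identity on the compact set $W=\operatorname{supp}\zeta\setminus U'$. To construct it, choose finitely many closed balls $\{|z-o_i|\le r_i\}$ that contain $K$ and whose intersection misses $W$. Then take a large multiple of $\sum_i(|z-o_i|^2-r_i^2)_+^3$.

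By (5.11), there is $M_2$ such that $\|\zeta\,T_0B_rg\|_{C^2}\le M_2J(f)$ for all convex $f$. Define
$$T_1f=A_f+\zeta\,T_0B_rg+J(f)\Big(\frac\eta2|z|^2+M_2\Theta\Big).$$
This is a $C^2$ function on $\mathbb R^d$ that depends linearly on finitely many values of $f$. For convex $f$, its Hessian is positive semidefinite everywhere:

- On $U'$, the first two terms add up to $T_0f+T_0(B_rg-g)$, and we use (5.12) and the convexity of $T_0f$.
- On $W$, the Hessian of $M_2J(f)\Theta$ dominates that of the second term.
- Outside $\operatorname{supp}\zeta$, the second term vanishes and the others are convex.

Finally, set $T\rho=T_1(\rho\circ\xi)\circ\pi$. This sampling formula preserves convexity on $H$. If $\rho$ is convex and $1$-Lipschitz, then $J(f)\le D$, so on $K$
$$|T_1f-T_0f|\le\eta D\Big(1+\tfrac12\max_K|z|^2\Big).$$
For small $\eta$ this is at most $\delta D$, and (5.10) gives the stated error bound.

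Under (3.1), for each fixed $\delta$ the term $\delta^{-\kappa(d_C(\alpha)+1)}\alpha$ tends to zero along a sequence of values of $\alpha$. Since $\delta$ is arbitrary, the last assertion follows. ∎

### 5.3 Proof of the Regularity Result (Theorem 3.3)

If $C$ is a segment, interpolate piecewise linearly on a fine grid, continue the two end pieces affinely, and compose with the orthogonal projection onto the line containing $C$. This has properties 1–4.

Otherwise choose affinely independent points $x^0,x^1,x^2\in C$. Choose continuous affine maps $s,t:H\to\mathbb R$ such that $(s,t)$ sends these points to $(0,0)$, $(1,0)$ and $(0,1)$. Put $e=x^2-x^0$. All constants below depend only on $C$ and these choices.

The function $\gamma(\sigma)=\max\{t(x):x\in C,\ s(x)=\sigma\}$ is concave and bounded on $s(C)\supseteq[0,1]$. Fix $m\ge1$, and put $r=1/(6m)$ and $\sigma_i=\frac13+\frac i{3m}$ for $1\le i\le m$. Let $p_i\in C$ attain $\gamma(\sigma_i)$. Let $\gamma_i\ge\gamma$ be an affine function touching $\gamma$ at $\sigma_i$. The slopes of the $\gamma_i$ are $O(1)$. On $C$ define
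$$g_i=r^2-(s-\sigma_i)^2+m\big(t-\gamma_i(s)\big),\qquad\rho_i=s^2+(g_i)_+ .$$
Since $s^2+g_i$ is affine, $\rho_i=\max\{s^2,\,s^2+g_i\}$ is convex. Both $g_i$ and $\rho_i$ are $O(m)$-Lipschitz.

On $C$ we have $t\le\gamma_i(s)$, so $g_i>0$ forces $|s-\sigma_i|<r$. The sets $\{g_i>0\}$ are therefore disjoint, and
$$\bar\rho:=\frac1m\sum_{i=1}^m\rho_i=s^2+\frac1m\max_i(g_i)_+$$
is convex and $O(1)$-Lipschitz.

Let $\eta=c_1m^{-3}$, with $c_1>0$ small. The points
$$y_i=(1-\eta)p_i+\eta x^0,\qquad y_i+\eta e=(1-\eta)p_i+\eta x^2$$
lie in $C$. Because $g_i(p_i)=r^2$, the function $g_i$ is positive at both. Hence $\rho_i(y_i+\eta e)-\rho_i(y_i)=m\eta$. If $\varepsilon\le c_2m^{-3}$, with $c_2>0$ small, then
$$T\rho_i(y_i+\eta e)-T\rho_i(y_i)\ge m\eta-O(m)\,\varepsilon\ge\tfrac12m\eta.\tag{5.13}$$

For a continuous convex function $F$ on $H$, consider the recession slope $F^\infty(e)=\lim_{a\to\infty}F(y+ae)/a\in(-\infty,\infty]$. It is independent of $y$, is additive and positively homogeneous in $F$, and dominates every difference quotient of $F$ in direction $e$. By (5.13), $(T\rho_i)^\infty(e)\ge m/2$ for every $i$. Linearity of $T$ gives
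$$\|e\|_H\operatorname{Lip}(T\bar\rho)\ge(T\bar\rho)^\infty(e)\ge\frac m2 .$$
Take $m=\lfloor(c_2/\varepsilon)^{1/3}\rfloor$ and divide $\bar\rho$ by its Lipschitz constant. ∎

## References

[1] F. Altomare, M. Cappelletti Montano, V. Leonessa and I. Raşa. A generalization of Kantorovich operators for convex compact subsets. arXiv:1605.06768.

[2] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190.

[3] G. Chang and P. Davis. The convexity of Bernstein polynomials over triangles. *J. Approx. Theory* 40 (1984), 11–28.

[4] W. Dahmen and C. A. Micchelli. Convexity of multivariate Bernstein polynomials and box spline surfaces. *Studia Sci. Math. Hungar.* 23 (1988), 265–287.

[5] A. M. Davie. The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5 (1973), 261–266.

[6] P. Enflo. A counterexample to the approximation problem in Banach spaces. *Acta Math.* 130 (1973), 309–317.

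[7] G. Godefroy and N. J. Kalton. Lipschitz-free Banach spaces. *Studia Math.* 159 (2003), 121–141.

[8] G. Godefroy and N. Ozawa. Free Banach spaces and the approximation properties. arXiv:1201.0847.

[9] G. C. Hofstätter and J. Knoerr. Equivariant endomorphisms of convex functions. arXiv:2207.09758.

[10] A. Kratsios. Structure-preserving reconstruction of convex Lipschitz functionals on Hilbert spaces from finite samples. arXiv:2605.08559.

[11] S. P. Sidorov. Estimates of linear relative $n$-widths in $L^p[0,1]$. *Anal. Theory Appl.* 28 (2012), 38–48.

[12] S. Stein. The symmetry function in a convex body. *Pacific J. Math.* 6 (1956), 145–148.

[13] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[14] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289 (1989).
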